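# A SHARP LEARNING THRESHOLD FOR LAYERED GROSSBERG NETWORKS UNDER PERIODIC PRACTICE

Claude

*Autonomous unpublished manuscript*

**1. *Introduction.*—**This note determines exactly when a layered machine obeying Grossberg's difference-differential equations¹ learns a periodically presented list. In the original experiment, the letters A and B are presented in turn, again and again, to an *outstar*: a machine in which the vertex A is joined to every possible response by edges of equal weight. Grossberg's theorem says that the association from A to B tends to 1. We ask what survives when the weights are unequal, some edges are missing, the list has any length, and each item is either a letter or a pattern spread over many vertices.

The answer depends on a *gain* attached to each vertex, computed from the weights and the list, and on a *threshold* $\Lambda>1$ attached to each layer, computed from the rates and the input intensities. We prove that (1) either all initial data lead to learning or none do, and (2) learning occurs if and only if the presented vertices have gain 1 and no gain exceeds its threshold. For two layers, under a condition on the initial data which is automatic when the first layer has one vertex, we also prove that (3) repeated recall maximizes a likelihood function, and (4) a learned list withstands every schedule of recall if and only if no gain exceeds 1.

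Grossberg extended the outstar theorem to more general inputs, to spatial patterns, and to complete graphs with loops,²˒³ and later to a wide class of functional-differential systems.⁴˒⁵ These learning theorems concern unbiased machines, in which each sampling vertex reaches all the sampled vertices on equal terms. The closest to ours⁵ admits arbitrary positive path weights, but compensates for them in the learning law. We leave the law unchanged, so that the weights compete with the experimenter. Our necessary and sufficient condition is confined to layered machines. For machines with feedback we give a sufficient condition only. We study limits, and do not extend the oscillation statements of reference 1.

Three ideas are borrowed. The map $T$ below is the EM (Richardson–Lucy) iteration; inequality (14) and the use of relative entropy to prove convergence come from its theory.⁶ The threshold is defined in the manner of a periodic reproduction number.⁷ The critical case uses the scaling argument for concave positive operators.⁸

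**2. *The Layered Systems.*—**Let $\alpha,\beta,u>0$ and $\tau\ge0$, and let $P=\|p_{jk}\|$ be a nonnegative square matrix with row sums 0 or 1. Call $(j,k)$ an *edge* if $p_{jk}>0$. The machine is

$$\dot x_k(t)=-\alpha x_k(t)+\beta\sum_j x_j(t-\tau)y_{jk}(t)+I_k(t),\tag{1}$$

$$y_{jk}(t)=p_{jk}z_{jk}(t)\Big[\sum_i p_{ji}z_{ji}(t)\Big]^{-1},\tag{2}$$

$$\dot z_{jk}(t)=-uz_{jk}(t)+\beta x_j(t-\tau)x_k(t),\tag{3}$$

where (2) and (3) hold on edges, and $y_{jk}=z_{jk}=0$ elsewhere. Inputs are nonnegative and piecewise continuous. Initial data are continuous and nonnegative, with $z_{jk}(0)>0$ on edges. Solutions remain nonnegative, the $z_{jk}$ on edges remain positive, and, since $0\le y_{jk}\le1$, solutions exist for all $t\ge0$.

The machine is *layered* if its vertices are partitioned into sets $V_0,\dots,V_L$, every edge leads from some $V_{\ell-1}$ to $V_\ell$, and an edge leaves every vertex outside $V_L$. Nothing else is assumed about $P$. Write $x^\ell=(x_k)_{k\in V_\ell}$ and $X^\ell=x^\ell/|x^\ell|$, where $|\cdot|$ is the sum of the absolute values of the coordinates.

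A *pattern* is a probability vector, and a *letter* is a pattern concentrated at one vertex. A *list* consists of a pattern $\theta^\ell$ on each $V_\ell$; its support is denoted by $S_\ell$. The list is *presented periodically* if, for all large $t$,

$$I_k(t)=\theta^\ell_k\,c_\ell(t),\qquad k\in V_\ell,\quad 0\le\ell\le L,\tag{4}$$

where the $c_\ell$ are continuous, nonnegative, not identically zero, and have a common period $\omega$. Writing $(Pv)_j=\sum_kp_{jk}v_k$, define the *gain* of $k\in V_\ell$, $\ell\geq1$, by

$$q_k=\sum_{j\in S_{\ell-1}}\frac{\theta^{\ell-1}_j\,p_{jk}}{(P\theta^\ell)_j},\tag{5}$$

provided that the denominators are positive.

For $r>0$ and bounded $h$, let $E_rh(t)=\int_{-\infty}^te^{-r(t-w)}h(w)\,dw$. Define strictly positive periodic functions by

$$m_0=E_\alpha c_0,\quad s_\ell(t)=\beta m_{\ell-1}(t-\tau),\quad m_\ell=E_\alpha(s_\ell+c_\ell),\quad D_\ell=E_u(s_\ell m_\ell),$$

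and a linear operator on bounded functions by

$$K_\ell h=D_\ell^{-1}E_u\big(s_\ell E_\alpha(s_\ell h)\big).\tag{6}$$

On continuous $\omega$-periodic functions, $K_\ell$ is compact by Ascoli's theorem, and it takes nonzero nonnegative functions to strictly positive ones. By the Krein–Rutman theorem,⁹ the spectral radius of such an operator is a positive eigenvalue with a strictly positive eigenfunction. The *threshold* $\Lambda_\ell$ is the reciprocal of this eigenvalue. Thus there is a periodic $f_\ell>0$ with

$$f_\ell=\Lambda_\ell K_\ell f_\ell.\tag{7}$$

Evaluating (7) at a maximum and a minimum of $f_\ell$ gives $\min K_\ell1\le\Lambda_\ell^{-1}\le\max K_\ell1$. Hence

$$1<1+\min\frac{E_\alpha c_\ell}{E_\alpha s_\ell}\le\Lambda_\ell\le1+\max\frac{E_\alpha c_\ell}{E_\alpha s_\ell}.\tag{8}$$

The thresholds depend neither on $P$ nor on the patterns.

**3. *Mathematical Results.*—**The main result describes unlimited practice.

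THEOREM 1. *Let a list be presented periodically to a layered machine. The following statements are equivalent.*

(A) *For some initial data, $X^\ell(t)\to\theta^\ell$ for every $\ell$.*

(B) *For all initial data, $X^\ell(t)\to\theta^\ell$ for every $\ell$.*

(C) *For $\ell=1,\dots,L$,*

$$\text{(i) }(P\theta^\ell)_j>0\ \ (j\in S_{\ell-1}),\qquad\text{(ii) }q_k=1\ \ (k\in S_\ell),\qquad\text{(iii) }q_k\le\Lambda_\ell\ \ (k\in V_\ell\setminus S_\ell).$$

*When they hold,*

$$\lim_{t\to\infty}y_{jk}(t)=p_{jk}\theta^\ell_k/(P\theta^\ell)_j,\qquad j\in S_{\ell-1},\ k\in V_\ell.\tag{9}$$

For a list of letters, (C) says that each letter A and its successor B satisfy $\max_kp_{Ak}\le\Lambda_\ell\,p_{AB}$, where $B\in V_\ell$, and (9) says that $y_{AB}\to1$. The limits in Theorem 1 of reference 1 are the case in which $L=1$, $V_0=\{A\}$, and all weights are equal.

We next consider recall. In Theorems 2 and 3 we take $L=1$, write $b=\theta^0$, $\theta=\theta^1$, $x=x^1$, $X=X^1$, and make the following assumption.

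(H) Every vertex of $V_1$ receives an edge from $S_0$. The input to $V_0$ is $b\,c_0(t)$ for all $t\geq0$, where $c_0\geq0$ need not be periodic. Initially $x^0=b|x^0|$ on $[-\tau,0]$, and there is a positive vector $\zeta(0)$ such that $z_{jk}(0)=b_j\zeta_k(0)$ on the edges leaving $S_0$.

An outstar with arbitrary positive weights satisfies (H) for all inputs and initial data. Put $\sigma(t)=\beta|x^0(t-\tau)|$, let $\dot\zeta=-u\zeta+\sigma x$, and put $Z=\zeta/|\zeta|$. By (H) and linearity, $x^0=b|x^0|$ and $z_{jk}=b_j\zeta_k$ on the edges leaving $S_0$ for all time. Thus $y_{jk}=p_{jk}Z_k/(PZ)_j$ for $j\in S_0$, and $Z$ is the pattern held in memory. For patterns $v$, let

$$F(v)=\sum_{j:\,b_j>0}b_j\log(Pv)_j,\qquad (Tv)_k=v_k\sum_{j:\,b_j>0}\frac{b_jp_{jk}}{(Pv)_j}.\tag{10}$$

The function $F$ is concave, and $Tv$ is a pattern whenever $F(v)>-\infty$. Finally, let

$$g=\sigma|x|/|\zeta|,\qquad\Gamma=\int_{t_0}^\infty g\,dt.$$

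Since $g$ is the logarithmic derivative of $e^{ut}|\zeta|$,

$$e^\Gamma=1+|\zeta(t_0)|^{-1}\int_{t_0}^\infty e^{u(t-t_0)}\sigma|x|\,dt.\tag{11}$$

In particular, $\Gamma=\infty$ if the cue $b$ continues to be presented periodically.

THEOREM 2. *Assume* (H). *Let the inputs to $V_1$ vanish for $t\ge t_0$, where $t_0>\tau$ and $\sigma(t_0)>0$. Then $X(t)$ and $Z(t)$ converge, and $X(\infty)=TZ(\infty)$. If $\Gamma=\infty$, the two limits coincide and maximize $F$ among all patterns.*

We now let practice last for a finite time. Run a periodic experiment until time $t_0$, and thereafter replace $c_0$ and $c_1$ by any nonnegative intensities. Measure the subsequent error by

$$\mathcal E(t_0)=\sup_{t\ge t_0}\big(|X(t)-\theta|+|Z(t)-\theta|\big).$$

THEOREM 3. *Let the periodic experiment satisfy* (H) *and* (C), *and put $\lambda=\max_{k\in V_1}q_k$, so that $1\le\lambda\le\Lambda_1$.*

(a) *If $\lambda=1$, then $\mathcal E(t_0)\to0$ as $t_0\to\infty$, uniformly over all continuations.*

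(b) *If $\lambda>1$, there is a $d>0$, depending only on $P,b,\theta$, such that $|X(\infty)-\theta|\ge d$ for every large $t_0$ and every continuation with $c_1=0$ and $\Gamma=\infty$.*

(c) *If $\lambda>1$ and $c_0=c_1=0$ after $t_0$, then $\mathcal E(t_0)\to0$ as $t_0\to\infty$ if and only if $u<2\alpha$.*

When each row of $P$ separately favors the pattern, no layering is needed. The next result is a one-sided version of Grossberg's unbiased learning theorems²˒⁴˒⁵ for (1)–(3), and is proved, as they are, by comparing ratios.

THEOREM 4. *Let $P$ be arbitrary, and let $\theta$ be a pattern on a set $R$ of vertices such that $p_{jk}\le p_{ji}$ for every $j$, whenever $k,i\in R$ and $\theta_i>0$. Let $I_k=\theta_kc$ on $R$ for large $t$, with $c$ continuous, nonnegative, periodic, and not identically zero. Then every bounded solution satisfies $x_k/\sum_{i\in R}x_i\to\theta_k$ for $k\in R$. Moreover, $y_{jk}\to0$ whenever $k\in R$, $\theta_k=0$, and $\liminf x_j>0$.*

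Summing (1) shows that all solutions are bounded if $\alpha>\beta$ and the inputs are bounded.

**4. *Proofs.*—**Fix $\ell\geq1$, and write $b=\theta^{\ell-1}$, $\theta=\theta^\ell$, $J=S_{\ell-1}$, and $S=S_\ell$. We omit the index $\ell$ elsewhere, and define $F$ and $T$ by (10). Let

$$\Phi(v)=\prod_{k\in S}(v_k/\theta_k)^{\theta_k},\qquad\varphi=1-\Phi.$$

A weighted geometric mean is concave, so $\varphi$ is continuous and convex. The inequality of the means gives, for every pattern $v$,

$$\Phi(v)\le\sum_{k\in S}v_k\le1,\tag{12}$$

with $\Phi(v)=1$ only if $v=\theta$. The function $\varphi$ reduces the competition among all the vertices of a layer to a single scalar inequality.

LEMMA. *Assume* (i) *and* (ii), *and let $q_k\le\lambda$ throughout the layer. If the pattern $v$ is positive on $S$, then*

$$\varphi(Tv)\le\frac{\lambda\varphi(v)}{1+(\lambda-1)\varphi(v)},\tag{13}$$

*and*

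$$\log\Phi(Tv)-\log\Phi(v)\ge F(\theta)-F(v)\ge-\log\sum_kq_kv_k.\tag{14}$$

*Proof:* Put $\pi_{jk}=b_jp_{jk}/(P\theta)_j$ for $j\in J$. If $k\in S$, then $\sum_j\pi_{jk}=1$ by (ii), so Jensen's inequality gives

$$\log\frac{(Tv)_k}{v_k}=\log\sum_j\pi_{jk}\frac{(P\theta)_j}{(Pv)_j}\ge\sum_j\pi_{jk}\log\frac{(P\theta)_j}{(Pv)_j}.$$

Multiply by $\theta_k$ and sum. Since $\sum_k\theta_k\pi_{jk}=b_j$, this yields the first inequality in (14). The second follows from

$$F(v)-F(\theta)\le\log\sum_jb_j\frac{(Pv)_j}{(P\theta)_j}=\log\sum_kq_kv_k.$$

By (ii) and (12), $\lambda\geq1$ and

$$\sum_kq_kv_k\le1+(\lambda-1)\sum_{k\notin S}v_k\le1+(\lambda-1)\varphi(v).$$

Hence $\Phi(Tv)\ge[1-\varphi(v)]/[1+(\lambda-1)\varphi(v)]$, which is (13). ∎

*Proof of Theorem 1:* Throughout, $o(1)$ refers to $t\to\infty$. Functions given on $t\geq0$ are extended boundedly to $t<0$; the choice affects $E_r$ and $K$ only by $o(1)$. Both operators take bounded $o(1)$ functions to $o(1)$ functions.

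Summing (1) over successive layers gives $|x^\ell|=m_\ell+o(1)$ for every $\ell$. Also $x^0=m_0\theta^0+o(1)$. By induction it suffices to prove the following assertion: *for any solution with $X^{\ell-1}\to b$, we have $X^\ell\to\theta$ if and only if* (i)–(iii) *hold at layer $\ell$, and in that case* (9) *holds.*

*Reduction.* Suppose that $X^{\ell-1}\to b$. Then $\beta x_j(t-\tau)=b_js(t)+o(1)$ for $j\in V_{\ell-1}$. Write $x=x^\ell$, extended by zero to $t<0$. In this proof, define patterns $G$ and, for large $t$, $Z$ by

$$G_k=\sum_{j\in J}b_jy_{jk},\qquad Z=E_u(sx)/E_u(s|x|),$$

with $G=\theta$ for $t<0$. Since $E_u(s|x|)=D+o(1)$, equations (1) and (3) give

$$x=E_\alpha(sG+c\theta)+o(1),\qquad z_{jk}=b_jDZ_k+o(1)\ \text{ on edges into }V_\ell.\tag{15}$$

Substitute the first relation into the definition of $Z$. Since $E_u(sE_\alpha c)/D=1-K1$,

$$Z=KG+(1-K1)\theta+o(1).\tag{16}$$

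Thus $Z\ge\kappa\theta-o(1)$, where $\kappa=\min(1-K1)>0$. If (i) holds, the numbers $(PZ)_j$, $j\in J$, are eventually bounded away from zero. Then (2) and (15) give

$$y_{jk}=p_{jk}Z_k/(PZ)_j+o(1)\quad(j\in J),\qquad G=TZ+o(1).\tag{17}$$

*Sufficiency.* Assume (i)–(iii). At each time, $KG+(1-K1)\theta$ is an average of $\theta$ and the past values of $G$. By convexity and uniform continuity of $\varphi$,

$$\varphi(Z)\le K[\varphi(G)]+o(1).\tag{18}$$

Let $f$ be the eigenfunction in (7), and put $\mu=\limsup\varphi(Z(t))/f(t)<\infty$. If $\nu>\mu$, then eventually $\varphi(Z)\le\nu f$. The right side of (13) increases with $\varphi(v)$. Therefore (17) and the lemma, with $\lambda=\Lambda$, give

$$\varphi(G)\le\frac{\Lambda\nu f}{1+(\Lambda-1)\nu\min f}+o(1).$$

Insert this in (18), use (7), and let $\nu\downarrow\mu$. We obtain

$$\mu\le\frac{\mu}{1+(\Lambda-1)\mu\min f}.$$

Since $\Lambda>1$, it follows that $\mu=0$, and so $Z\to\theta$. Now (17) gives (9). It also gives $G\to T\theta=\theta$, because $(T\theta)_k=\theta_kq_k$. By (15), $x=m\theta+o(1)$.

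*Necessity.* Assume $X^\ell\to\theta$. Then $x=m\theta+o(1)$ and $Z\to\theta$, and (15) gives

$$E_\alpha\big(s(G-\theta)\big)\to0.\tag{19}$$

If $(P\theta)_j=0$ for some $j\in J$, every edge from $j$ ends outside $S$. Then $\sum_{k\notin S}G_k\ge b_j$ for $t\geq0$, contrary to (19). This proves (i). Hence $G\to T\theta$ by (17), and (19) forces $T\theta=\theta$, which is (ii).

Suppose that $q_k>\Lambda$ for some $k\notin S$. Choose $\epsilon\in(0,1)$ with $(1-\epsilon)^3q_k\ge\Lambda$. Choose $t_1$ so that, for $t\ge t_1$ and $j\in J$,

$$\beta x_j(t-\tau)\ge(1-\epsilon)b_js,\qquad(1-\epsilon)\sum_ip_{ji}z_{ji}\le b_jD\,(P\theta)_j.$$

Let $\eta(t)=\int_{t_1}^te^{-u(t-w)}s(w)x_k(w)\,dw$. By (3), $z_{jk}\ge(1-\epsilon)b_j\eta$ on every edge from $J$ to $k$. Consequently, for $t\geq t_1$,

$$\dot x_k\ge-\alpha x_k+\Lambda s\eta/D,\qquad\dot\eta=-u\eta+sx_k.\tag{20}$$

At least one such edge exists, so $x_k$ and $\eta$ are positive after $t_1$. By (7), the positive periodic pair $(\Lambda E_\alpha(sf),\,Df)$ satisfies (20) with equality. Choose $\delta>0$ so that $(x_k,\eta)$ exceeds $\delta$ times this pair at time $t_1+1$. The off-diagonal coefficients in (20) are nonnegative, so the inequality persists. Thus $\liminf x_k>0$, which contradicts $x_k=m\theta_k+o(1)=o(1)$. This proves (iii). ∎

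*Proof of Theorem 2:* We return to $Z=\zeta/|\zeta|$. By (H) and $\sigma(t_0)>0$, all coordinates of $X$ and $Z$ are positive for $t\ge t_0$. With $a=\sigma/|x|$, we have

$$\dot X=a(TZ-X),\qquad\dot Z=g(X-Z).\tag{21}$$

Here $a$ is the logarithmic derivative of $e^{\alpha t}|x|$. The derivative of this function is $e^{\alpha t}\sigma$, which is positive and nondecreasing. Hence $\int^\infty a=\infty$.

If $\Gamma<\infty$, then $Z$ converges, and $Z_k\ge Z_k(t_0)e^{-\Gamma}$. Thus $TZ\to TZ(\infty)$, and (21) gives $X\to TZ(\infty)$.

Let $\Gamma=\infty$. The maximizers of $F$ form a nonempty compact convex set $\mathcal M$. If $\gamma\in\mathcal M$, then (i) holds with $\gamma$ in place of $\theta$. Differentiating $F$ toward each letter shows that all gains computed from $\gamma$ are at most 1. Their $\gamma$-average is 1, so (ii) holds as well. Thus $T\gamma=\gamma$, and the lemma applies to $\gamma$. Put

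$$H(v)=\sum_{\gamma_k>0}\gamma_k\log(\gamma_k/v_k),\qquad\Delta=\max F-F(Z),\qquad\Psi=\sum_{\gamma_k>0}\gamma_k\,\psi\big((TZ)_k/X_k\big),$$

where $\psi(r)=r-1-\log r\ge0$. By (21), (14), and the convexity of $H$,

$$\begin{aligned}\frac d{dt}H(X)&=a[H(TZ)-H(X)-\Psi]\le a[H(Z)-H(X)-\Delta-\Psi],\\ \frac d{dt}H(Z)&\le g[H(X)-H(Z)].\end{aligned}\tag{22}$$

Hence $W_\gamma=\max\{H(X),H(Z)\}$ is nonincreasing for every $\gamma\in\mathcal M$.

By convexity of $\mathcal M$, we can choose $\gamma\in\mathcal M$ whose support contains that of every maximizer. Let $W=\lim W_\gamma$. Suppose that eventually $\Delta+\Psi\ge\delta>0$. Since $\int^\infty a=\int^\infty g=\infty$, (22) gives first $\limsup H(X)\le W-\delta$ and then $\limsup H(Z)\le W-\delta$, a contradiction. So there are times $t_n\to\infty$ along which $\Delta+\Psi\to0$ and $Z$ converges to some pattern $\gamma'$.

Since $H(Z)$ is bounded, $\gamma'$ is positive on the support of $\gamma$. Thus $F$ and $T$ are continuous at $\gamma'$. It follows that $\gamma'\in\mathcal M$ and $TZ(t_n)\to\gamma'$. Since $\Psi(t_n)\to0$, we have $X_k(t_n)\to\gamma'_k$ on the support of $\gamma$. This set carries all the mass of $\gamma'$, so $X(t_n)\to\gamma'$. Therefore $W_{\gamma'}(t_n)\to0$. By monotonicity $W_{\gamma'}(t)\to0$, and both $X$ and $Z$ tend to $\gamma'$. ∎

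*Proof of Theorem 3:* In the periodic experiment, Theorem 1 gives $x=m\theta+o(1)$ and hence $\zeta=D\theta+o(1)$. Thus

$$U=\max\{\varphi(X)/\lambda,\ \varphi(Z)\}$$

satisfies $U(t_0)\to0$ as $t_0\to\infty$. After a large time $t_0$, equations (21) hold with the term $c_1(\theta-X)/|x|$ added to $\dot X$. This term cannot increase $\varphi(X)$, since $\varphi$ is convex and has its minimum at $\theta$. By convexity and (13),

$$\frac d{dt}\varphi(X)\le a[\lambda\varphi(Z)-\varphi(X)],\qquad\frac d{dt}\varphi(Z)\le g[\varphi(X)-\varphi(Z)].$$

Whichever term attains the maximum in $U$, its right derivative is at most $(\lambda-1)gU$. Hence

$$U(t)\le U(t_0)\exp\Big[(\lambda-1)\int_{t_0}^tg\Big].\tag{23}$$

Since $\varphi$ is continuous and vanishes only at $\theta$, this proves (a).

If $q_k>1$, the derivative of $F$ at $\theta$ toward the letter $k$ is $q_k-1>0$. Thus $\theta\notin\mathcal M$, and Theorem 2 gives (b) with $d=\operatorname{dist}(\theta,\mathcal M)$.

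In case (c), both $\sigma$ and $|x|$ are at least a positive multiple of $e^{-\alpha t}$. If $u\ge2\alpha$, then $\Gamma=\infty$ by (11), and (b) applies. On the other hand,

$$\sigma(t)\le Ce^{-\alpha(t-t_0)},\qquad|x(t)|\le C(1+t-t_0)e^{-\alpha(t-t_0)},\qquad|\zeta(t_0)|\ge1/C,$$

with $C$ independent of large $t_0$. If $u<2\alpha$, (11) therefore bounds $\Gamma$ independently of $t_0$, and (23) gives $\mathcal E(t_0)\to0$. ∎

*Proof of Theorem 4:* Fix $k,i\in R$ with $\theta_i>0$, and put $h=E_\alpha c$ and $r=\theta_k/\theta_i$. Since $x_i\ge\theta_ih-o(1)$, the number $\mu=\limsup x_k/x_i$ is finite. Let $\nu>\mu$. If $(j,k)$ is an edge, so is $(j,i)$, and (3) gives $z_{jk}\le\nu z_{ji}+O(e^{-ut})$.

If $\int^\infty e^{ut}x_j\,dt=\infty$, then $e^{ut}z_{ji}\to\infty$. Since $p_{jk}\le p_{ji}$, it follows that

$$y_{jk}\le\nu y_{ji}+o(1).\tag{24}$$

Otherwise $x_j$ is integrable, and it contributes $o(1)$ to $x_k$ when (1) is integrated. Summing over $j$, we obtain $x_k-\theta_kh\le\nu(x_i-\theta_ih)+o(1)$, or

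$$x_k/x_i\le\nu-(\nu-r)\theta_ih/x_i+o(1).$$

Since $x_i$ is bounded, $\theta_ih/x_i\ge\delta>0$. If $\mu>r$, letting $\nu\downarrow\mu$ gives $\mu\le\mu-\delta(\mu-r)$, which is impossible. Thus $\limsup x_k/x_i\le\theta_k/\theta_i$. Exchanging $k$ and $i$ when $\theta_k>0$ shows that $x_k/x_i\to\theta_k/\theta_i$ in all cases, which is the first assertion. If $\theta_k=0$ and $\liminf x_j>0$, then (24) holds for every $\nu>0$, which gives the second. ∎

**5. *Learning and Forgetting.*—**Consider the list AB in an outstar with arbitrary positive weights, and let $\lambda=\max_kp_{Ak}/p_{AB}$. There are three cases. If $\lambda=1$, the list is learned, and after long practice no amount of testing appreciably disturbs it. If $1<\lambda\le\Lambda_1$, the list is learned perfectly in the limit, but periodic testing with A alone transfers the whole response to the heaviest edges, however long practice has lasted. If $\lambda>\Lambda_1$, the response never converges to B, however favorable the initial associations.

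In the middle case, an isolated machine retains its lesson exactly when $u<2\alpha$. When $u\ge2\alpha$, its own fading activity suffices to overwrite the memory. Neither this loss nor the failure to learn can occur with equal weights.

By (8), multiplying the input to B by a constant sends $\Lambda_1$ to infinity as the constant grows, and to 1 as it shrinks. Thus any response joined to A can be taught by sufficiently strong inputs. The original theorem holds for *all* input pulses if and only if no edge from A is heavier than AB. For constant intensities, (8) gives the exact value

$$\Lambda_1=1+\frac{\alpha c_1}{\beta c_0},$$

so strengthening the cue can prevent learning.

When the cue is a pattern, only the averaged gains (5) matter. Let it excite two vertices equally, and let their weights toward B, C, D be $(\tfrac25,\tfrac35,0)$ and $(\tfrac25,0,\tfrac35)$. Each cue vertex favors a wrong response. Nevertheless $q_C=q_D=\tfrac34$, so B is learned under periodic practice of any strength.

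**6. *Summary.*—**A layered machine with arbitrary weights and time lag learns a periodically presented list of patterns if and only if the gains are defined, equal 1 at the presented vertices, and nowhere exceed the threshold of their layer. Learning still occurs at the threshold. For two layers under (H), periodic recall leads to a maximizer of the likelihood $F$, and memory is safe against all recall schedules exactly when no gain exceeds 1.

---

¹ Grossberg, S., "Nonlinear difference-differential equations in prediction and learning theory," *Proc. Natl. Acad. Sci. USA*, **58**, 1329–1334 (1967).

² Grossberg, S., "A prediction theory for some nonlinear functional-differential equations," I, *J. Math. Anal. Appl.*, **21**, 643–694 (1968); II, *ibid.*, **22**, 490–522 (1968).

³ Grossberg, S., "Some nonlinear networks capable of learning a spatial pattern of arbitrary complexity," *Proc. Natl. Acad. Sci. USA*, **59**, 368–372 (1968).

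⁴ Grossberg, S., "Pavlovian pattern learning by nonlinear neural networks," *Proc. Natl. Acad. Sci. USA*, **68**, 828–831 (1971).

⁵ Grossberg, S., "Pattern learning by functional-differential neural networks with arbitrary path weights," in *Delay and Functional Differential Equations and Their Applications*, ed. K. Schmitt (New York: Academic Press, 1972).

⁶ Csiszár, I., and G. Tusnády, "Information geometry and alternating minimization procedures," *Statistics & Decisions*, Suppl. **1**, 205–237 (1984); Cover, T. M., "An algorithm for maximizing expected log investment return," *IEEE Trans. Inform. Theory*, **30**, 369–373 (1984); Vardi, Y., L. A. Shepp, and L. Kaufman, "A statistical model for positron emission tomography," *J. Am. Statist. Assoc.*, **80**, 8–20 (1985).

⁷ Bacaër, N., and S. Guernaoui, "The epidemic threshold of vector-borne diseases with seasonality," *J. Math. Biol.*, **53**, 421–436 (2006).

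⁸ Krasnosel'skii, M. A., *Positive Solutions of Operator Equations* (Groningen: Noordhoff, 1964); Smith, H. L., "Cooperative systems of differential equations with concave nonlinearities," *Nonlinear Anal.*, **10**, 1037–1052 (1986).

⁹ Krein, M. G., and M. A. Rutman, "Linear operators leaving invariant a cone in a Banach space," *Uspekhi Mat. Nauk*, **3**, no. 1, 3–95 (1948).
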